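# Label Protection without Public-Key Cryptography in Two-party Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-party split learning, gradient perturbation protects the labels at the price of accuracy, while secure computation relies on public-key cryptography or a trusted setup. We show that the training set itself can replace both. We consider semi-honest parties, one holding only binary labels and the other holding the features and a classifier slightly better than chance.

In the random oracle model, we give a protocol that on i.i.d. data runs any training algorithm exactly. Its label guarantee holds for every sufficiently large dataset in which neither class is too rare, and for all side information fixed in advance. The leak AUC of any attack with polynomially many oracle queries is matched, up to $\varepsilon$, by an attack that sees its prescribed output and $N$ random labels instead of the transcript. The number $N$ does not depend on the dataset size, the feature dimension or the model.

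Without the oracle, one-way functions give standard simulation security when the data are i.i.d. and no polynomial-size classifier is nearly perfect. This requires setting aside a number of examples independent of the dataset size. We also prove that one-way functions are necessary.

## 1 Introduction

In split learning, a *passive party* with features and an *active party* with labels train one model. Li et al. [21] showed that the norms of the exchanged gradients reveal the labels. They optimized a random perturbation of the gradients under a noise power constraint. They left open which other attacks exist and how well the defense resists them. The underlying question is what it takes to resist *every* efficient attack, over the *whole* training run, with *no* loss of accuracy.

Secure two-party computation does this, given the public-key primitive of oblivious transfer (OT). Existing lower bounds suggest that nothing weaker will do. A gradient coordinate is an inner product between features and labels. Computing inner products accurately with two-party differential privacy is impossible information-theoretically [24], and remains so with a random oracle [16]. Against efficient attackers it implies key agreement [14] and, at high accuracy, OT [15].

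These lower bounds use independent inputs. In a learning problem the features predict the labels, and we show that this changes the answer. Suppose that the parties are semi-honest, that the active party holds only labels, and that the passive party has a classifier whose covariance with the label is at least $\gamma$. Let $\kappa$ be the security parameter.

- **A random oracle suffices, even for noiseless labels (Theorem 1).** On i.i.d. data the parties can run any training algorithm exactly. On every large dataset with class frequencies at least $\gamma$, the transcript helps a label attack no more than $\mathrm{poly}(\kappa/(\gamma\varepsilon))$ random labels do, up to $\varepsilon$ in leak AUC. The attacker may have any side information fixed in advance. On i.i.d. data the features are hidden too, apart from a few predicted bits, provided that the active party's own output is short.
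- **One-way functions suffice in the plain model (Theorem 2)**, if the data are i.i.d. and every polynomial-size classifier has error at least $\varepsilon$.
- **One-way functions are necessary (Theorem 3)**, already for one gradient of logistic regression on a simple distribution.

These are feasibility results. The protocols replace the cut-layer exchange by a secure evaluation of the training circuit, and our polynomials have large degree. They do not limit what the trained model itself reveals.

### 1.1 Related work

**Uncovering and protecting labels.** Attacks after [21] use gradient inversion [19] and forward embeddings [27]. Yang et al. [30] make the transcript differentially private by adding noise. Auddy et al. [2] quantify the statistical cost of differential privacy in vertical linear regression. Systems such as [10] avoid this cost by using public-key tools.

**Cryptography from noise.** Crépeau and Kilian [8] obtained OT from a noisy channel, and Nascimento and Winter [25] from known noisy correlations. A few OTs can be extended to many [5, 18]. For a *known* noisy distribution on a fixed finite alphabet, these results already give the conclusion of Theorem 2.

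In learning, the distribution is unknown, and the passive party may know far more than the classifier it uses. The closest model is the elastic channel [20, 7], a binary symmetric channel whose error rate a cheating receiver can lower to a known level. We handle unknown side information that leaves only inverse-polynomial uncertainty. Theorem 1 then removes the assumption of label noise altogether.

**Borrowed techniques.** Our amplification alternates the two channel transforms of Arıkan [1], in the spirit of hardness amplification by noise-sensitive functions [26]. Its last step is Maurer's advantage distillation [23], as used by Haitner et al. [13]. Lemma 2 adapts the boosting argument of Trevisan, Tulsiani and Vadhan [28]. Deriving a key from the data it protects is the idea of message-locked encryption [6]. Theorem 3 uses the opposite-order conditioning of information complexity [3], and parallels the fact that OT extension implies one-way functions [22].

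## 2 Label uncertainty in split learning

We first describe the setting. We then make two observations about the mistakes of a weak classifier.

### 2.1 Split learning on binary classification

The passive party holds $x=(x_1,\dots,x_n)$ and the active party holds $y\in\{\pm1\}^n$. A *training algorithm* is a randomized circuit $T(x,y)=(o_{\rm p},o_{\rm a})$ with one output for each party. Typically $o_{\rm p}$ is the bottom network $f$ and $o_{\rm a}$ is the head $h$, after any number of epochs. The outputs may also be secret shares of the model.

The passive party has a circuit $a$ that maps features to $\{\pm1\}$. We call it a *$\gamma$-weak predictor* for a distribution $\mathcal D$ if $\mathrm{Cov}_{\mathcal D}(a(X),Y)\ge\gamma$. It could be an earlier model, or one trained on a few disclosed examples.

The parties are semi-honest: they follow the protocol and then inspect their *views* (input, coins and messages). The *leak AUC* of scores $s\in\mathbb R^n$ is the probability that a random positive example scores above a random negative one, with ties counted as one half.

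Throughout, $\gamma,\varepsilon\in(0,1)$. The numbers $n$, $1/\gamma$, $1/\varepsilon$ and all circuit sizes are at most polynomial in $\kappa$, and $\kappa$ is large. Computational security, including one-wayness, is against polynomial-size circuits.

A *random OT* gives a sender two uniform bits $s_0,s_1$. It gives a receiver an independent uniform bit $c$ together with $s_c$. A protocol *produces $t$ random OTs with error $\eta$ against a party* if the joint law of that party's view and both outputs is within total variation distance $\eta$ of an ideal law. Under an ideal law, unless the protocol aborts, the outputs are $t$ independent random OTs, and the view is independent of the other party's output given the party's own.

### 2.2 Two observations

**Observation 1: any uncertainty about the labels yields OT.** The active party does not know where the weak predictor errs. The passive party may know this almost everywhere, but its remaining uncertainty can be amplified.

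Consider i.i.d. triples $(\omega,a,y)$ with $a,y\in\{\pm1\}$ and $a$ a function of $\omega$. The active party sees $y$. The passive party sees $\omega$, although the protocol reads only $a$.

**Proposition 1.** *Let $0<\rho\le\gamma/4$. There is a protocol that uses $m=\mathrm{poly}(t\kappa/(\gamma\rho))$ triples, with $m\ge1/\rho$, runs in time $\mathrm{poly}(m)$, and satisfies the following for every law of the triples. Either party may be the sender.*

1. *If $\mathrm{Cov}(a,y)\ge\gamma$, it aborts with probability at most $2^{-\kappa}$ and produces $t$ random OTs with error $2^{-\kappa}$ against the active party.*
2. *If $\mathbb E\,\mathrm{Var}(y\mid\omega)\ge\rho$, it produces $t$ random OTs with error $2^{-\kappa}$ against the passive party.*

**Observation 2: whoever breaks these OTs already knows the labels.** Let $\mu$ be a law of $(\omega,y)$. For a function $p$ with values in $[-1,1]$, let $\mu_p$ be the law with the same marginal on $\omega$ and with $\mathbb E[y\mid\omega]=p(\omega)$. Call $p$ *noisy* if $\mathbb E[1-p(\omega)^2]\ge\rho$. Proposition 1 rules out attacks under every noisy $\mu_p$. A successful attack therefore separates $\mu$ from all of them.

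**Lemma 2.** *Let $D$ be a randomized map from $m$ samples to $[-1,1]$. Suppose that $\mathbb E_{\mu^m}D-\mathbb E_{\mu_p^m}D\ge\delta>0$ for every noisy $p$, and put $\eta=\delta/m$. There is a procedure that produces functions $p_0,\dots,p_R$ such that, with probability at least $1-1/(R\eta^2)$,*
$$\min_{r\le R}\ \mathbb E_\mu\,(y-p_r(\omega))^2\le\rho+2\eta .$$
*Each step checks whether $p_r$ is noisy and draws at most $m$ samples from $\mu$. Computing $p_{r+1}(\omega)$ from $p_r(\omega)$ takes at most two calls to $D$.*

## 3 Protecting against all efficient uncovering methods

### 3.1 Formulating the protection objective

No protocol can keep the leak AUC at $1/2$ if the passive party can predict labels from its features, its side information or its output. We therefore compare every attack with one that never sees the transcript.

A *label attack* $\mathcal A$ maps the passive party's view to $n$ scores. It makes polynomially many queries to the random oracle and is otherwise unrestricted. It may contain arbitrary side information about the dataset, fixed independently of the oracle and of the protocol's coins.

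An *ideal attack with $N$ labels* receives $x$, $o_{\rm p}$ and $N$ pairs $(i,y_i)$ with independent uniform indices. It may call $\mathcal A$ on inputs of its own making, answering the oracle queries itself.

### 3.2 Meeting the objective

Let $M$ be the number of random OTs needed to evaluate $T$ (Fact 3 in the Appendix). Let $G$ and $H$ be independent random oracles with outputs of $M$ bits and one bit.

1. **Key phase.** Choose a public uniformly random tuple $I$ of $m$ distinct *key examples*. Run Proposition 1 on $(a(x_i),y_i)_{i\in I}$ with $t=\kappa^2$ and $\rho=\varepsilon\gamma/40$, and stop if it aborts. For each $j\le\kappa$, the active party picks uniform $k_j^0,k_j^1\in\{0,1\}^\kappa$. The passive party picks a uniform bit $s_j$ and obtains $k_j^{s_j}$ through the OTs.
2. **Extension** [18]. The active party picks a uniform $c\in\{0,1\}^M$. It sets $t^j=G(j,k_j^0)$ and sends $w^j=t^j\oplus G(j,k_j^1)\oplus c$. The passive party computes
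$$q^j=G(j,k_j^{s_j})\oplus s_jw^j=t^j\oplus s_jc .$$
The matrices with columns $t^j$ and $q^j$ have rows satisfying $q_l=t_l\oplus c_ls$. In the $l$-th new OT, the passive party holds $H(l,q_l)$ and $H(l,q_l\oplus s)$, and the active party holds $c_l$ and $H(l,t_l)$.
3. **Training.** Evaluate $T$ on the entire dataset using these $M$ OTs.

**Theorem 1.** *There are $m\le N\le(\kappa/(\gamma\varepsilon))^C$, with $C$ an absolute constant, such that the following holds for all $n\ge N$, all $a$ and all $T$.*

1. ***Labels.*** *Fix any dataset in which each class has frequency at least $\gamma$, and any label attack $\mathcal A$. There is an ideal attack with $N$ labels whose expected leak AUC is at least that of $\mathcal A$ minus $\varepsilon$. It is a single polynomial-time algorithm that uses $\mathcal A$ as a black box.*

*Suppose next that the examples are i.i.d. from a distribution for which $a$ is a $\gamma$-weak predictor.*

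2. ***Accuracy.*** *Except with negligible probability, the outputs are those of $T(x,y)$.*
3. ***Features.*** *Let $\mathcal B$ be any algorithm that receives the active party's view and makes polynomially many oracle queries. Its output can be simulated from $y$, $o_{\rm a}$, $I$ and the $m$ bits $(a(x_i))_{i\in I}$. Jointly with the dataset, the error in total variation is at most $\sqrt{m\ell/n}$ plus a negligible term. Here $\ell$ is the mutual information, in bits, between $x$ and $o_{\rm a}$ given $y$.*

The quantity $\ell$ is at most the bit length of the head. If the model is secret-shared, then $\ell=0$ and $o_{\rm p}$ is a uniform string, so the whole training run is worth at most $N$ random labels, up to $\varepsilon$.

Part 1 needs no distribution on the labels. They may be a deterministic function of the features that takes far more than $N$ examples to learn.

The key examples must be treated as key material. The theorem does not cover a passive party that obtains their labels after seeing $I$. Nor does it cover an active party with side information about their features.

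### 3.3 Removing the random oracle

**Theorem 2.** *Assume that one-way functions exist. There is $m=\mathrm{poly}(\kappa/(\gamma\varepsilon))$ such that every $T$ has a polynomial-time protocol with the following property.*

*Let $\mathcal D$ be any distribution for which $a$ is a $\gamma$-weak predictor and on which every polynomial-size family of classifiers has error at least $\varepsilon$ for large $\kappa$. Let the first $m$ examples be i.i.d. from $\mathcal D$, and let the remaining training set be independent of them. Then the protocol evaluates $T$ on the training set with semi-honest security.*

*That is, each party's view can be efficiently simulated from its training input, its output and $m$ fresh samples of $\mathcal D$. The simulation is computationally indistinguishable from the real view, jointly with the training set and both outputs.*

The protocol does not depend on $\mathcal D$. The condition on classifiers holds whenever the Bayes error is at least $\varepsilon$. Li et al. [21] traced their norm attack to the inherent ambiguity of conversion labels. Here the same ambiguity supplies the protection.

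## 4 One-way functions are necessary

Fix a constant $d\ge3$. Let $y_i$ be uniform and let $x_i=(a_i,\xi_i)$. Here $a_i$ is $y_i$ flipped with probability $1/4$, and $\xi_i$ is independent and uniform on $\{\pm1\}^d$. Up to a constant factor, $S=\sum_iy_i\xi_i$ is the logistic-loss gradient at zero for the weights on $\xi$. If the passive party outputs $\hat S$, the *noise power* is $\nu=\mathbb E\|\hat S-S\|^2/(nd)$.

We consider two attacks:

- The passive party predicts $y_i$ from its view and $y_{i+1},\dots,y_n$.
- The active party predicts $\xi_{ik}$ from its view and all lexicographically earlier entries of $\xi$.

Let $e_Y$ and $e_X$ be their mean squared errors, averaged over the indices. With no communication, the best values are $3/4$ and $1$.

**Theorem 3.**

1. *If one-way functions do not exist, then every polynomial-time protocol admits polynomial-size attacks with $e_X+e_Y\le1+\nu+2/d$ for infinitely many $\kappa$.*
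2. *If they exist, then for some polynomial $n(\kappa)$ there is a polynomial-time protocol with $\nu\to0$ and $e_X+e_Y\ge7/4-o(1)$ for all polynomial-size attacks.*

Since $1+2/d<7/4$, vanishing noise and vanishing leakage on this task are achievable together if and only if one-way functions exist.

## 5 Conclusion

When the parties are semi-honest and the active party holds only binary labels, a weak predictor lets the training set stand in for public-key cryptography. With a random oracle, the label guarantee holds even for noiseless labels. In the plain model, one-way functions are the minimal assumption for the class of problems in Theorem 2. It remains open to handle malicious parties, to reduce the number of key examples to a practical size, and to prove Theorem 1 from one-way functions alone.

## Appendix

### A.1 Results used

All security statements below are semi-honest.

**Fact 1** [8]. For fixed $q\in(0,1/2)$ and $\eta>0$, a finite protocol turns finitely many independent pairs of uniform bits, each pair differing with probability $q$, into one random OT with error $\eta$ against both parties.

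**Fact 2** [9, 29]. There is a constant $\eta_0>0$ with the following property. A $\mathrm{poly}(k)$-time protocol turns independent copies of any random OT with error $\eta_0$ against both parties into one with error $2^{-k}$.

**Fact 3** [11, 12, 4]. Any randomized circuit can be evaluated with perfect security from a number of random OTs linear in its size, all with the same sender. The simulator is efficient, receives the party's input, output and half of the OTs, and works for every value of that half. Transferring one of two $\kappa$-bit strings takes $\kappa$ random OTs.

**Fact 4** [5]. If one-way functions exist, the circuit evaluation of Fact 3 is possible with computational security from $t_0(\kappa)$ random OTs. The polynomial $t_0$ does not depend on the circuit.

**Fact 5** [17]. Suppose that one-way functions do not exist, and let $F$ be a polynomial-time function of a uniform string $r$. For every $\delta>0$ there is a polynomial-size sampler $\mathcal I$ such that $(\mathcal I(F(r)),F(r))$ is within total variation distance $\delta$ of $(r,F(r))$ for infinitely many $\kappa$.

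### A.2 Proof of Proposition 1

We prove the following claim.

*Claim.* There is a protocol of the stated complexity that aborts with probability at most $2^{-\kappa}$ if $\mathrm{Cov}(a,y)\ge\gamma/2$. It has error $2^{-\kappa}$ against *both* parties if $\mathbb E\,\mathrm{Var}(y\mid\omega)\ge\rho$.

To deduce the proposition, let the passive party first multiply each $a$ by a private random sign of mean $1/2$, obtaining $a'$. Part 2 follows by including this sign in $\omega$.

For part 1, note that $\mathrm{Cov}(a',y)\ge\gamma/2$. The law of the active party's view and the outputs depends only on the law of $(a',y)$. So we may apply the claim with $\omega=a'$, once we check its hypothesis. Let $\pi=\Pr(y=1)$. Then $\gamma\le\mathbb E|y-\mathbb Ey|=4\pi(1-\pi)$. Since $\Pr(a'=v\mid y)\ge1/4$,
$$\mathbb E\,\mathrm{Var}(y\mid a')=\sum_{v=\pm1}\frac{4\Pr(a'=v,y=1)\Pr(a'=v,y=-1)}{\Pr(a'=v)}\ge\pi(1-\pi)\ge\frac\gamma4\ge\rho .$$

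We now prove the claim. In Steps 1–3 we assume that the law $Q$ of $(a,y)$ is known, rational and of full support. We also assume $\mathrm{Cov}(a,y)\ge\gamma/4$ and $\mathbb E\,\mathrm{Var}(y\mid\omega)\ge\rho/2$. Step 4 removes the knowledge of $Q$.

**Step 1: links.** A *link* is a procedure on fresh triples in which only the passive party speaks. It ends with the passive party holding a sign $b$ and the active party holding $\hat b=\mathbb E[b\mid V]\in(-1,1)$. Here $U$ and $V$ denote the passive and active views. Define the *strength* and the *secrecy* of the link by
$$\sigma=\mathbb E\hat b^2,\qquad u=\frac{\mathbb E\,\mathrm{Var}(\hat b\mid U)}{\sigma}=1-\frac{\mathbb E\big(\mathbb E[\hat b\mid U]\big)^2}{\sigma}.$$

We use three operations.

*Damping.* Multiply $b$ by a private random sign of mean $\theta$. This multiplies $\hat b$ by $\theta$ and $\sigma$ by $\theta^2$, and leaves $u$ unchanged.

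*Product.* Multiply the signs of $k$ independent copies. The posterior means multiply too. The new strength is $\sigma^k$, and the new secrecy is $1-(1-u)^k\ge\frac12\min(ku,1)$.

*Repetition.* Take $L$ independent copies $(b_l,\hat b_l)$. The passive party picks a uniform sign $b$ and announces every $bb_l$. Copy $l$ alone gives $b$ the posterior mean $v_l=(bb_l)\hat b_l$. These observations are independent given $b$, so $\hat b=\tanh\sum_l\operatorname{artanh}v_l$.

**Lemma 3.** *If $1/8\le L\sigma\le1/4$, repetition gives strength $\sigma'\in[1/17,1/2]$ and secrecy $u'\ge u/256$.*

*Proof.* For any link, $\beta=\mathbb E\sqrt{1-\hat b^2}$ satisfies $1-\sigma\le\beta\le\sqrt{1-\sigma}$. The Hellinger affinity between the laws of one observation under $b=1$ and $b=-1$ is $\mathbb E\sqrt{1-v_l^2}=\beta$. Affinities multiply, so the new link has $\beta'=\beta^L$. Hence
$$\tfrac12\le(1-\sigma)^{2L}\le1-\sigma'\le(1-\sigma)^{L/2}\le e^{-1/16}\le\tfrac{16}{17}.$$

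Let $z_l$ be the posterior mean of $b$ from all copies except $l$. The same argument gives $\mathbb E[1-z_l^2]\ge1/2$. We have
$$\hat b=\frac{v_l+z_l}{1+v_lz_l},\qquad \frac{\partial\hat b}{\partial v_l}=\frac{1-z_l^2}{(1+v_lz_l)^2}\ge\frac{1-z_l^2}{4}.$$

Given $U$, the $v_l$ are independent. So $\mathbb E[\hat b\mid U,v_l]$ increases in $v_l$ with slope at least $\lambda_l=\frac14\mathbb E[1-z_l^2\mid U]$. After centering, these $L$ conditional expectations are projections of $\hat b$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\mathrm{Var}(\hat b\mid U)\ge\sum_l\mathrm{Var}\big(\mathbb E[\hat b\mid U,v_l]\,\big|\,U\big)\ge\sum_l\lambda_l^2\,\mathrm{Var}(v_l\mid U).$$

The factor $\mathrm{Var}(v_l\mid U)$ depends only on copy $l$ and has mean $\sigma u$. The factor $\lambda_l$ depends only on the other copies and has mean at least $1/8$. Thus $\mathbb E\,\mathrm{Var}(\hat b\mid U)\ge L\sigma u/64\ge u/512$. Dividing by $\sigma'\le1/2$ finishes the proof. ∎

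**Step 2: amplifying secrecy.** Start from $b=a$ and $\hat b=\mathbb E[a\mid y]$. This is an affine function of $y$ with slope $\mathrm{Cov}(a,y)/\mathrm{Var}(y)\ge\gamma/4$. Hence $u\ge\gamma^2\rho/32$, and also $\sigma\ge\mathrm{Cov}(a,y)^2\ge\gamma^2/16$.

Damp by $1/8$, so that $\sigma\le1/64$, and apply Lemma 3. This gives a link on $O(\gamma^{-2})$ triples with strength in $[1/17,1/2]$ and secrecy at least $\gamma^2\rho/8192$.

A *round* takes the product of $1024$ copies and then applies Lemma 3. It returns the strength to $[1/17,1/2]$, and turns secrecy $u$ into at least $\min(2u,1/512)$. It multiplies the number of triples by at most an absolute constant. After $\lceil\log_2(16/(\gamma^2\rho))\rceil$ rounds, the secrecy is at least $1/512$ and the link uses $\mathrm{poly}(1/(\gamma\rho))$ triples. The active party computes $\hat b$ exactly by a rational formula of polynomial size.

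Let $\theta\le1/4$ be an absolute constant, fixed below. One further product of a constant number of copies gives a link with $1-u\le\theta^2$. Its strength $\sigma$ is bounded below by a constant depending only on $\theta$.

**Step 3: a nearly ideal noisy pair.** The passive party multiplies $b$ by a private sign of mean $\theta$ and calls the result $A$. The active party draws a sign $B$ of mean $\hat b$. Then $\alpha:=\mathbb E[AB]=\theta\sigma$.

Let $\psi$ be the conditional mean of $AB$ given one party's view. It equals $A\,\mathbb E[\hat b\mid U]$ for the passive party and $\theta B\hat b$ for the active party. In both cases
$$\mathbb E\psi^2\le\theta^2\sigma=\theta\alpha .$$

Choose $L$ with $|L\alpha-1|\le2\theta$. A *trial* takes $L$ independent pairs $(A_l,B_l)$. The passive party picks a uniform sign $A_0$ and announces every $A_0A_l$. The active party accepts if all the values $A_0A_lB_l$ agree, and calls their common value $B_0$. It announces only whether it accepts.

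Acceptance has probability at least $2^{1-L}$. So a constant number of trials contains an accepted one with probability at least $1-\theta$. The parties keep the first such trial; given its position, the other trials are independent of it.

Condition on acceptance and put $Z=A_0B_0$, which is the common value of the $A_lB_l$. Then
$$\Pr(Z=-1)=\Big(1+\Big(\frac{1+\alpha}{1-\alpha}\Big)^{L}\Big)^{-1}=\frac1{1+e^2}+O(\theta).$$

A party's view of the trial is determined by its $L$ component views and its own sign, $A_0$ or $B_0$. That sign is uniform and independent of the component views and $Z$ together. Given $Z=z$, the component views are i.i.d. with density $(1+z\psi)/(1+z\alpha)$ relative to their unconditional law. The two densities have affinity
$$\frac{\mathbb E\sqrt{1-\psi^2}}{\sqrt{1-\alpha^2}}\ge1-\theta\alpha .$$
So the laws of the view given $Z=1$ and given $Z=-1$ are at total variation distance at most
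$$\sqrt{1-(1-\theta\alpha)^{2L}}\le\sqrt{2L\theta\alpha}\le2\sqrt\theta .$$

For either party, the result is therefore within $O(\sqrt\theta)$ of an ideal pair. In an ideal pair the two uniform signs differ with probability $1/(1+e^2)$, independently of that party's view.

Apply Fact 1 with $\eta=\eta_0/4$. Fix $\theta$ so small that the finitely many pairs it uses add error at most $\eta_0/4$. We obtain one random OT with error $\eta_0/2$ from at most $m_1=\mathrm{poly}(1/(\gamma\rho))$ triples. The ideal pair is symmetric, so either party can be the sender.

**Step 4: unknown law.** Put $\zeta=\min\{\rho/8,\ \gamma/24,\ \eta_0/(2m_1)\}$. The parties disclose $O(\kappa/\zeta^2)$ pairs $(a,y)$. Let $Q$ be their empirical law, with one added to each count. They abort if its covariance is below $\gamma/4$.

Otherwise they choose the repetition counts $L$ one level at a time, estimating each strength by a public simulation on samples from $Q$. All strengths are $\Omega(\gamma^2)$, and constant relative accuracy suffices, so this takes polynomial time.

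Except with probability $2^{-\kappa-1}$, the law $Q$ is within $\zeta$ of the true law and all counts lie in their required ranges. The two covariances then differ by at most $6\zeta\le\gamma/4$, which proves the bound on aborting.

Condition on such a setup, without abort. Couple a true pair $(a,y)$ with $(a^*,y^*)\sim Q$ so that they differ with probability at most $\zeta$. Put $\omega^*=\omega$ if they agree and $\omega^*=(\bot,a^*)$ otherwise. The mean conditional variance is the least mean squared error of a $[-1,1]$-valued predictor, so
$$\mathbb E\,\mathrm{Var}(y^*\mid\omega^*)\ge\rho-4\zeta\ge\rho/2 .$$

Steps 1–3 apply to the starred triples. On the true triples the error is therefore at most $\eta_0/2+m_1\zeta\le\eta_0$. Applying Fact 2 independently $t$ times, each with error $2^{-\kappa-1}/t$, proves the claim. ∎

### A.3 Proof of Lemma 2

Let $\Phi(p)=\mathbb E_\mu(y-p)^2$ and $p_0=0$. Given $p=p_r$, we choose a function $g$ with values in $[-1,1]$. We let $p_{r+1}$ be $p+\eta g$ clipped to $[-1,1]$. Clipping cannot increase $\Phi$, so
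$$\Phi(p_{r+1})\le\Phi(p)-2\eta\,\mathbb E_\mu[g\,(y-p)]+\eta^2. \tag{1}$$

*If $p$ is noisy*, pick $j\in[m]$ uniformly. Fill the positions before $j$ with samples from $\mu$ and those after $j$ with samples from $\mu_p$. Fix random coins for $D$, and put
$$g(\omega)=\tfrac12\big[D(\dots,(\omega,1),\dots)-D(\dots,(\omega,-1),\dots)\big],$$
with $\omega$ in position $j$. Switching that position from $\mu_p$ to $\mu$ changes the mean of $D$ by $\mathbb E_\mu[g\,(y-p)]$. Averaged over our choices, this telescopes to $(\mathbb E_{\mu^m}D-\mathbb E_{\mu_p^m}D)/m\ge\eta$.

*If $p$ is not noisy*, put $g=-p$. Then
$$\mathbb E_\mu[g\,(y-p)]=\tfrac12\big(\Phi(p)-\mathbb E[1-p^2]\big)\ge\tfrac12(\Phi(p)-\rho),$$
which exceeds $\eta$ whenever $\Phi(p)>\rho+2\eta$.

Let $\tau$ be the first $r$ with $\Phi(p_r)\le\rho+2\eta$. By (1), each step before $\tau$ lowers $\Phi$ by at least $\eta^2$ in conditional expectation. Since $\Phi(p_0)=1$ and $\Phi\ge0$, we get $\eta^2\,\mathbb E\min(\tau,R)\le1$. Hence $\Pr(\tau>R)\le1/(R\eta^2)$. ∎

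### A.4 Proof of Theorem 1

**Part 1.** Put $\delta=\varepsilon/10$, so that $\rho=\delta\gamma/4$, and let $R=\lceil m^2/\delta^3\rceil$. Let $\mu$ be the law of $(\omega,y)=(i,y_i)$ for a uniform index $i$.

First draw $I$ with replacement instead. We will have $N\ge R$, so this changes the experiment by at most $m^2/n\le\delta$. Call the result the *real game*. Its key examples are $m$ samples from $\mu$. The coins of $T$ are independent of the first two phases, so we may condition on the prescribed output $o=o_{\rm p}$.

The *simulated game* has the same key phase. It then replaces the $w^j$ by uniform strings, and generates the passive party's view of training with the simulator of Fact 3. This game can be run from $x$, $o$ and the $m$ samples alone, with the oracles sampled lazily.

Let Bad be the event that the key phase does not abort and, for some $j$, one of the following occurs:

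- the passive party receives a string other than $k_j^{s_j}$;
- $k_j^0=k_j^1$;
- $\mathcal A$ queries $G$ at $(j,k_j^{1-s_j})$.

The two games can be coupled to agree unless Bad occurs. To see this, fix a key phase that does not abort and avoids the first two cases. The values $G(j,k_j^{1-s_j})$ are uniform. So in the real game we may draw the $w^j$ uniformly and define those values from the $w^j$ and $c$. Answering $\mathcal A$ with independent values at these points changes nothing until it queries one.

After that change, $c$ is uniform and independent of the oracles seen by $\mathcal A$ and of the passive party's view before training. Since $t_l=q_l\oplus c_ls$, the active party holds the correct bit in each OT. The $M$ OTs are thus ideal against the passive party, and Fact 3 gives exactly the simulated game.

Let $D_o$ run the simulated game on $m$ given samples and output the indicator of Bad. Suppose that the samples come from a noisy $\mu_p$. By Proposition 1(2), up to error $2^{-\kappa}$, either the key phase aborts or the transfers are correct and the strings $k_j^{1-s_j}$ are uniform given the passive party's view. The input of $\mathcal A$ is generated from that view and the constants $x,o$. If $\mathcal A$ makes $K$ queries, then
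$$\mathbb E_{\mu_p^m}D_o\le(1+\kappa+K)2^{-\kappa}\le\delta\qquad\text{for every noisy }p. \tag{2}$$

The ideal attack forms a list of candidate score vectors. One is the output of $\mathcal A$ in a run of the simulated game. The others are $p_0,\dots,p_R$ from the procedure of Lemma 2, applied to $D_o$ with $\eta=\delta/m$. Each $p_r$ is a table of $n$ numbers, so noisiness can be checked without labels. There are two cases.

*Case 1: $\mathbb E_{\mu^m}D_o\le2\delta$.* The first candidate has expected AUC within $2\delta$ of that of $\mathcal A$ in the real game.

*Case 2: $\mathbb E_{\mu^m}D_o>2\delta$.* By (2), Lemma 2 applies. With probability at least $1-\delta$, some $p_r$ has mean squared error at most $\rho+2\delta/m\le\delta\gamma$. Then $y_ip_r(i)\le0$ for at most a $\delta\gamma$ fraction of the indices. Each class has frequency at least $\gamma$, so a random positive–negative pair contains such an index with probability at most $\delta$. Thus $p_r$ has AUC at least $1-\delta$.

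In both cases the best candidate loses at most $2\delta$ in expectation against the real game.

To select it, draw $O(\gamma^{-1}\delta^{-2}\log(R/\delta))$ more random labels and form independent positive–negative pairs. By Hoeffding's inequality, with probability at least $1-\delta$ every candidate's AUC is estimated within $\delta$. Choosing the best estimate loses at most $3\delta$ more.

The total loss is at most $6\delta\le\varepsilon$. The number of labels is
$$N=m(R+1)+O\big(\gamma^{-1}\delta^{-2}\log(R/\delta)\big)=\mathrm{poly}(\kappa/(\gamma\varepsilon)).$$

**Part 2.** The key examples are distinct, hence i.i.d. By Proposition 1(1), the key phase succeeds with correct transfers except with negligible probability. The other two phases are then exact.

**Part 3.** Replace the bits $H(l,t_l\oplus s)$ used by the passive party with fresh uniform bits. Let Bad′ be the event that the key phase aborts or is incorrect, that $s=0$, or that $\mathcal B$ queries $H$ at some $(l,t_l\oplus s)$. The replacement changes nothing unless Bad′ occurs.

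After the replacement, the OTs are ideal against the active party. By Fact 3 we may generate its view of training from $y$, $o_{\rm a}$ and its own half of the OTs. The resulting game can be run from $y$, $o_{\rm a}$, $I$ and $a_I=(a(x_i))_{i\in I}$, and it is our simulation. It remains to bound the probability of Bad′ in this game.

Given $y$, the bits $a(x_i)$ are independent. So the mutual informations between $o_{\rm a}$ and $\lfloor n/m\rfloor$ disjoint blocks of these bits sum to at most $\ell$ bits. Averaging over random blocks, the mutual information between $a_I$ and $o_{\rm a}$ given $(y,I)$ is at most $2m\ell/n$ bits. By Pinsker's inequality, at a cost of $\sqrt{m\ell/n}$ we may assume that $a_I$ and $o_{\rm a}$ are independent given $(y,I)$.

Under that assumption, $o_{\rm a}$ and the other labels are independent of the key phase given $I$ and the key labels. Proposition 1(1) then makes $s$ uniform given everything $\mathcal B$ sees, up to negligible error. A query $(l,v)$ causes Bad′ only if $s=v\oplus t_l$. So Bad′ has negligible probability under the assumption, and the stated bound follows. ∎

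### A.5 Proof of Theorem 2

Run Proposition 1 on the first $m$ examples with $t=t_0(\kappa)$ and $\rho=\varepsilon\gamma/4$. Then evaluate $T$ by Fact 4. Each simulator runs the key phase on its $m$ fresh samples and then calls the simulator of Fact 4.

The training set is independent of the key examples, so we may fix it. Correctness and security against the active party follow from Proposition 1(1) and Fact 4.

Suppose that a polynomial-size distinguisher for the passive party's view has non-negligible advantage. Define $D$ on $m$ key examples as follows. It runs the key phase and outputs $0$ on abort. Otherwise it outputs the distinguisher's bit on the real continuation minus its bit on the simulated continuation. Let $\mu=\mathcal D$, with $\omega$ the feature vector. After a possible change of sign, $\mathbb E_{\mu^m}D\ge2\delta$ for some inverse polynomial $\delta$ and infinitely many $\kappa$.

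Under any noisy $\mu_p$, Proposition 1(2) makes the OTs ideal against the passive party, up to error $2^{-\kappa}$. Fix that party's view of the key phase as advice and apply Fact 4. This shows that $|\mathbb E_{\mu_p^m}D|$ is negligible, uniformly in $p$.

Lemma 2 therefore applies with $\eta=\delta/m\le\rho$ and $R=\lceil2/\eta^2\rceil$. Fix its samples, coins and noisiness checks at a successful outcome. This gives a polynomial-size circuit $p$ with
$$\mathbb E(Y-p(X))^2\le3\rho<\varepsilon .$$
The classifier $\operatorname{sign}p$ has error below $\varepsilon$ for infinitely many $\kappa$, contrary to the hypothesis. ∎

### A.6 Proof of Theorem 3

We use one consequence of Pinsker's inequality. Revealing a variable $J$ lowers the least mean squared error for a sign by at most twice their conditional mutual information in nats. By the chain rule:

(∗) When signs are predicted in sequence, each given its predecessors, revealing $J$ lowers the total least mean squared error by at most twice the entropy of $J$.

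**Part 1.** Let $W$ consist of the transcript and $a_1,\dots,a_n$. Given the $a_i$, the inputs $\xi$ and $y$ are independent. By the rectangle property of protocols, the two views are independent given $W$. Write $\xi_{<ik}$ for the entries preceding $\xi_{ik}$, and put
$$\tilde y_i=y_i-\mathbb E[y_i\mid W,y_{>i}],\qquad\tilde\xi_{ik}=\xi_{ik}-\mathbb E[\xi_{ik}\mid W,\xi_{<ik}].$$
Let $v_i=\mathbb E[\tilde y_i^2\mid W]$ and $w_{ik}=\mathbb E[\tilde\xi_{ik}^2\mid W]$. Both lie in $[0,1]$.

Consider $Z_k=\sum_i\tilde y_i\tilde\xi_{ik}$. Conditional independence and $\mathbb E[\tilde y_i\mid W]=0$ give $\mathbb E[Z_k\hat S_k]=0$. Also
$$\mathbb E[\tilde y_i\tilde\xi_{ik}\,y_j\xi_{jk}\mid W]=\mathbb E[\tilde y_iy_j\mid W]\;\mathbb E[\tilde\xi_{ik}\xi_{jk}\mid W].$$
The first factor vanishes for $j>i$ and the second for $j<i$. So $\mathbb E[Z_kS_k]=\sum_i\mathbb E[v_iw_{ik}]$. This also equals $\mathbb EZ_k^2$, because the $\tilde y_i$ are orthogonal given $W$. By Cauchy–Schwarz,
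$$\mathbb E(S_k-\hat S_k)^2\ge\sum_i\mathbb E[v_iw_{ik}]\ge\sum_i\big(\mathbb Ev_i+\mathbb Ew_{ik}-1\big).$$

The average of $\mathbb Ev_i$ is the least $e_Y$ among unbounded attacks. The average of $\mathbb Ew_{ik}$ is the least $e_X$ among unbounded attacks that are also told $a_1,\dots,a_n$. By (∗), withholding these $n$ bits raises $e_X$ by at most $2\ln2/d$. Hence the optimal attacks satisfy
$$e_X+e_Y\le1+\nu+\frac{2\ln2}{d}.$$

To make them efficient, let $F$ run two independent executions, each with a random target index. It outputs the label attack's input from the first and the feature attack's input from the second. By Fact 5, for infinitely many $\kappa$ we can sample both targets from their conditional laws, with arbitrarily small constant average error. Each attack generates the other half of the sampler's input itself. Averaging repeated samples approximates the conditional means to any constant accuracy in mean square. Since $2\ln2<2$, part 1 follows.

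**Part 2.** Apply Theorem 2 with $\gamma=1/2$, $\varepsilon=1/4$ and $n=\kappa m$. The passive party receives $\hat S=\sum_{i>m}y_i\xi_i$, and the active party receives nothing. If the protocol fails, the output is kept in $[-n,n]^d$. Then $\nu\le m/n+o(1)\to0$.

We may clip all predictions to $[-1,1]$. The indices $i\le m$ then contribute $o(1)$ to the average errors. For $i>m$, replace each view by its simulation. This is allowed because the additional input of either attack consists of training data and of $\xi_1,\dots,\xi_m$. The active party's view and the outputs do not depend on the latter.

The active party's simulated view is independent of $\xi$, so $e_X\ge1-o(1)$. Given the features, the passive party's simulated view depends on the training labels only through $\hat S$. Its entropy is at most $d\ln(2n+1)$. By (∗), $e_Y\ge3/4-o(1)$. ∎
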